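# Size-Optimal Universality of Multiset Monotone-Value Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a *multiset monotone-value neural network (mMVNN)* must be to express arbitrary bidder preferences in a combinatorial auction. Soumalias et al. (2024) proved that mMVNNs represent every monotone, normalized value function exactly. However, their construction spends several neurons on every bundle. In this paper, we determine the optimal number of neurons for all capacities, up to a factor polynomial in the number of units on sale. It is the *square root of the number of pairs of bundles $x\le y$*. For $m$ items of capacity one, this is $3^{m/2}$, which lies exponentially below the known upper bound of order $2^m$ and exponentially above the parameter-counting bound $2^{m/2}$. We make two technical contributions. First, we show how incomparable parts of the bundle space can share neurons. Second, we use connected level sets to limit such sharing at every depth. The same tools show that, for fixed capacities, every constant depth is exponentially suboptimal.

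## 1 Introduction

In a *combinatorial auction (CA)*, a bidder's preferences are described by one value for each bundle of items. There are exponentially many bundles, so recent designs replace this table by a machine learning (ML) model. The ML-powered clock auction of Soumalias et al. (2024) and its successor (Soumalias et al. 2025) use mMVNNs for this purpose. These networks have non-negative weights, so that additional items never lower the predicted value.

Such an auction repeatedly optimizes over the learned models by mixed integer programming. The encoding of Weissteiner et al. (2022) has two binary variables per hidden neuron. Thus, it is natural to ask how many neurons are needed to express every value function.

### 1.1 Universality of Monotone Networks

Weissteiner et al. (2022) introduced MVNNs and proved their universality on $\{0,1\}^m$ with $2(2^m-1)$ hidden neurons. Soumalias et al. (2024, Theorem 1) extended universality to any multiset domain $\mathcal X$, using $(m+2)(|\mathcal X|-1)$ hidden neurons. They noted that this count is only an upper bound. Mikulincer and Reichman (2022) interpolated any $n$ monotone data points in $\mathbb R^m$ with $(m+2)n$ monotone threshold neurons. All constructions for exact universality that we are aware of have size at least linear in $|\mathcal X|$.

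The available lower bounds are much smaller. Mikulincer and Reichman showed that a totally ordered data set can require linearly many threshold neurons, but chains of bundles are short. Counting parameters gives about $\sqrt{|\mathcal X|}$ neurons. We show that the correct answer lies between these two sides.

### 1.2 Our Contributions

Let $c_1,\dots,c_m$ be the capacities, and put
$$C:=\sum_{j=1}^m c_j,\qquad P:=\bigl|\{(x,y)\in\mathcal X^2:x\le y\}\bigr|=\prod_{j=1}^m\binom{c_j+2}{2}.$$
Our main result is that **exact universality takes $\sqrt P$ neurons, up to a factor $C^{O(1)}$**. Specifically:

1. We represent every monotone, normalized value function by an mMVNN with $O(mC^2\sqrt P)$ hidden neurons (Theorem 1).
2. We construct a value function that needs $\Omega(\sqrt P/C^{80})$ hidden neurons, whatever the depth and the magnitudes of the weights (Theorem 2).
3. We prove an infinite depth hierarchy. For a fixed common capacity, every constant depth needs exponentially more neurons than some larger constant depth (Theorem 3).

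For a common capacity $k$, the bounds compare as follows, ignoring factors polynomial in $m$.

| $k$ | Parameter counting | **Optimal size** | Soumalias et al. (2024) |
|---|---|---|---|
| 1 | $2^{m/2}$ | $3^{m/2}\approx1.73^m$ | $2^m$ |
| 2 | $3^{m/2}$ | $6^{m/2}\approx2.45^m$ | $3^m$ |
| 3 | $4^{m/2}$ | $10^{m/2}\approx3.16^m$ | $4^m$ |

### 1.3 Further Related Work

Daniels and Velikova (2010) proved universal approximation for monotone networks whose depth grows with the dimension. For monotone networks with convex activations, Hertrich and Loho (2024) obtained exponential size lower bounds, and Bakaev et al. (2025) obtained a depth hierarchy. Those networks compute only convex functions, whereas mMVNNs are universal. In circuit complexity, $O(2^{m/2})$ gates of unbounded fan-in compute any *Boolean* function (Dančík 1996). Our lower bound shows that this rate is unattainable for real-valued outputs with non-negative weights.

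### 1.4 Practical Considerations

Our results concern exact representation in the worst case, and they count neurons rather than weights. We have not optimized the polynomial factors, so the gains are asymptotic. We make no claim about approximate representation or about the networks that training finds.

## 2 Preliminaries

### 2.1 Formal Model

There are $m\ge1$ items with integer capacities $c_j\ge1$. The bundle space $\mathcal X=\prod_j\{0,\dots,c_j\}$ is ordered coordinatewise. Two bundles are *comparable* if $x\le y$ or $y\le x$. We write $|x|=\sum_jx_j$ and $[n]=\{1,\dots,n\}$, and we use subscripts such as $x_{\le j}$ for ranges of coordinates. Let $\mathcal V$ be the set of monotone functions $v:\mathcal X\to\mathbb R_{\ge0}$ with $v(0)=0$.

Put $Q:=|\mathcal X|/\sqrt P$. Comparing the products factor by factor gives
$$|\mathcal X|\le2^C,\qquad \tfrac32|\mathcal X|\le P\le3^C,\qquad 1<Q^2<2^m.\tag{1}$$
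Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

### 2.2 Multiset MVNNs

**Definition 1 (mMVNN; Soumalias et al. 2024).** Let $\varphi(z)=\min(1,\max(0,z))$, applied coordinatewise. An mMVNN with $L\ge1$ hidden layers is a network
$$\mathcal M(x)=W^{L+1}\varphi\bigl(\cdots\varphi(W^1x+b^1)\cdots\bigr)$$
with weight matrices $W^\ell\ge0$ and biases $b^\ell\le0$. Its *size* is its number of hidden neurons.

The original definition also divides $x_j$ by $c_j$ and allows arbitrary positive cutoffs in $\varphi$. Both can be absorbed into the weights and biases without changing the size or depth.

A single neuron computes $\mathbf 1[x_j\ge t]=\varphi(x_j-t+1)$ for an integer $t\ge1$. A single neuron can also copy a neuron of the preceding layer. For binary inputs and $r\ge1$, we have
$$\bigvee_{i=1}^r y_i=\varphi\Bigl(\sum_{i=1}^ry_i\Bigr),\qquad y_0\vee\bigwedge_{i=1}^ry_i=\varphi\Bigl(ry_0+\sum_{i=1}^ry_i-r+1\Bigr).\tag{2}$$
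Omitting $y_0$ gives a conjunction. An empty disjunction is the zero neuron.

## 3 Universality with Few Neurons

In this section, we strengthen the universality theorem of Soumalias et al. (2024).

**Theorem 1 (Succinct Multiset Universality).** *For every integer $h\ge1$, every $v\in\mathcal V$ is represented exactly by an mMVNN with $h+4$ hidden layers and size*
$$O\Bigl(\bigl(hC^2+h^2Q^{1/(2h-1)}\bigr)\sqrt P\Bigr).$$
*In particular, $m+4$ hidden layers and size $O(mC^2\sqrt P)$ suffice.*

*Proof.* The full proof is in Appendix A. As in the earlier constructions, we sort the bundles by value and add up the increments. We then cut the sorted list recursively into blocks. Blocks with no comparabilities between them can be handled by the same neurons. The number $P$ controls how many colours are needed to organize this sharing. ∎

**Remark 1 (Signed Weights).** Without sign constraints, $O(\sqrt{C|\mathcal X|})$ neurons suffice. Split $\mathcal X=\mathcal X'\times\mathcal X''$ into factors of size at most $\sqrt{(C+1)|\mathcal X|}$. Two layers compute the indicators $\mathbf 1[x'\ge y]$ and $\mathbf 1[x''\ge z]$, which span all functions on the respective factors. After scaling $v$ into $[0,1]$, one more layer gives
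$$v(x)=\sum_{z\in\mathcal X''}\varphi\bigl(v(x',z)+\mathbf 1[x''=z]-1\bigr).$$
The next section therefore shows that the sign constraints have an exponential cost.

## 4 A Matching Lower Bound

In this section, we show that Theorem 1 is optimal up to a polynomial factor. First, we define the structure that prevents neurons from being shared.

**Definition 2 (Plateau).** A *plateau* of $v$ is a nonempty set $Z\subseteq\mathcal X$ on which $v$ is constant, and which is connected when comparable members are joined by edges. We write $Z\lhd Z'$ if $x\le x'$ for some $x\in Z$ and $x'\in Z'$.

**Theorem 2 (Optimality).** *For every capacity vector, there is an integer-valued $v\in\mathcal V$ such that every mMVNN representing $v$, of any depth, has size $\Omega(\sqrt P/C^{80})$.*

*Proof.* The full proof is in Appendix B. We show that plateaus with distinct values and $Z_i\lhd Z_{i'}$ for all $i<i'$ behave like a chain: each hidden neuron accounts for at most two steps of the sequence. A chain of bundles has at most $C+1$ members. In contrast, we construct such a sequence of $\Omega(\sqrt P/C^{79})$ plateaus. ∎

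## 5 The Role of Depth

Next, we show that the optimal size cannot be reached at constant depth. Let $S_L$ be the least $N$ such that every $v\in\mathcal V$ has an mMVNN of size at most $N$ with at most $L$ hidden layers. We set $S_L=\infty$ if there is no such $N$.

**Theorem 3 (Depth Hierarchy).** *Fix $k\ge1$, let all capacities equal $k$, and put*
$$\rho=\binom{k+2}{2}^{1/2},\qquad \theta=\frac{\ln(k+1)}{\ln((k+1)/\rho)}.$$
*There is a constant $\kappa=\kappa(k)$ such that, for all $m\ge2$,*
$$S_L\ge m^{-\kappa}\sqrt P\;Q^{1/(1+\theta+\dots+\theta^{L-1})}\quad(L\ge1),\qquad S_L\le m^{\kappa}\sqrt P\;Q^{1/(2L-9)}\quad(L\ge5).$$

*Proof.* See Appendix C. ∎

Here $Q=((k+1)/\rho)^m$ grows exponentially. Hence, for every fixed $L$, some fixed $L'$ saves an exponential factor. Moreover, size $m^{O(1)}\sqrt P$ requires $\Omega(\log m)$ layers. For example, if $k=1$ and $m$ is large, three hidden layers require at least $1.74^m$ neurons. Six hidden layers already improve on $2^m$, achieving size $m^{O(1)}6^{m/3}$.

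## 6 Conclusion

We have determined the size of universal mMVNNs up to a polynomial factor. It is governed by the number of comparable pairs of bundles, and attaining it requires unbounded depth. Two questions remain open: the exact dependence on $L$ in Theorem 3, and whether the lower bound survives a small approximation error.

## Appendix

## A Proof of Theorem 1

We first compute many binary tests simultaneously. Then we use them to control the real-valued neurons.

### A.1 Simultaneous Containment Tests

For $A\subseteq\mathcal X$, let $U_A(x)=\mathbf 1[a\le x\text{ for some }a\in A]$. The next lemma combines three classical ideas: sharing subcircuits on a part of the variables (see Dančík 1996), variable-length parsing (Tunstall 1967), and repeated hashing (Bloom 1970).

**Lemma 1 (Containment Tests).** *Let $A_1,\dots,A_K\subseteq\mathcal X\setminus\{0\}$ be pairwise disjoint. Then all $U_{A_i}$ can be computed in the fourth hidden layer of an mMVNN, using $K+O(C^2\sqrt P)$ neurons in total.*

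*Proof.* Empty sets need only a zero neuron, so assume that all $A_i$ are nonempty. Then $K\le|\mathcal X|$.

For a vector $z$ indexed by some of the items, let the *clause* $\chi[z](x)$ indicate that $x_j>z_j$ for one of these items. For a full bundle $q$, we have $\chi[q](x)=\mathbf 1[x\not\le q]$. Therefore
$$U_{A_i}=\bigwedge_{q:\,U_{A_i}(q)=0}\chi[q].\tag{3}$$
This conjunction is nonempty, since it includes $q=0$.

*Splitting the clauses.* Let $d(q)=\prod_j(q_j+1)$ be the number of bundles below $q$. Then $\pi(q)=d(q)/P$ is a product probability distribution. We also write $\pi$ for its marginals. Put $H=C\sqrt P$. Call a suffix $q_{>j}$, with $0\le j\le m$, *frequent* if $\pi(q_{>j})\ge1/H$. There are at most $H$ frequent suffixes of each length, and the empty suffix is frequent.

If $q$ itself is not frequent, let $j\ge1$ be least such that $q_{>j}$ is frequent. Call $q_{\le j}$ its *head* and $q_{>j}$ its *tail*. By minimality,
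$$\pi(q_{<j})=\pi(q)/\pi(q_{\ge j})>Hd(q)/P.$$
For $D\in\{1,2,4,\dots,2^C\}$, let $X_D$ consist of the non-frequent bundles with $D/2<d(q)\le D$. For each $j$, at most $2P/(HD)$ prefixes $q_{<j}$ arise in this way from $X_D$. Thus, the number of heads of members of $X_D$ is at most
$$\sum_j(c_j+1)\frac{2P}{HD}\le\frac{4\sqrt P}{D}.\tag{4}$$

*Hashing the sets.* For each $D$ and each $t\in[2C+1]$, choose an independent uniformly random map $g_{D,t}:[K]\to[2D]$. For $e\in[2D]$, put
$$X_{D,t,e}=\{q\in X_D: U_{A_{i}}(q)=0\text{ for all }i\text{ with }g_{D,t}(i)=e\}.$$
Suppose $q\in X_D$ and $U_{A_i}(q)=0$. By disjointness, at most $d(q)\le D$ indices $i'$ satisfy $U_{A_{i'}}(q)=1$. Hence, for each $t$, we have $q\in X_{D,t,g_{D,t}(i)}$ with probability at least $1/2$. There are at most $4^C$ pairs $(i,q)$. By a union bound, we can fix the maps so that, for all $i$ and $D$,
$$\{q\in X_D:U_{A_i}(q)=0\}=\bigcup_tX_{D,t,g_{D,t}(i)}.\tag{5}$$

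*The network.*

1. Layer 1 computes the $C$ indicators $\mathbf 1[x_j\ge t]$.
2. Layer 2 computes the clauses of all frequent suffixes and all heads. By (4), it has at most $(m+1)H+8\sqrt P$ neurons.
3. Layer 3 copies the clauses of the at most $H$ frequent bundles. In addition, for every $(D,t,e)$ and every head $z$ occurring in $X_{D,t,e}$, it computes
$$\chi[z]\vee\bigwedge_q\chi[\operatorname{tail}(q)]=\bigwedge_q\chi[q],$$
where $q$ ranges over the members of $X_{D,t,e}$ with head $z$. This is one neuron by (2). By (4), there are at most $8(C+1)(2C+1)\sqrt P$ such neurons.
4. Layer 4 has one conjunction for each $i$. Its inputs are the neurons with $e=g_{D,t}(i)$ and the clauses of the frequent bundles $q$ with $U_{A_i}(q)=0$.

By (3) and (5), the $i$-th conjunction equals $U_{A_i}$. ∎

### A.2 Blocks and Colours

Fix $v\in\mathcal V$ and $h\ge1$. List the bundles by increasing value, breaking ties first by increasing $|x|$. Denote the resulting total order by $\preceq$. It starts with $0$, and $x\le y$ implies $x\preceq y$. Put
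$$\beta=\lceil Q^{2/(2h-1)}\rceil,\qquad\Delta=\sqrt{P/\beta},\qquad D_\ell=\Delta/\beta^{\ell-1}\quad(1\le\ell\le h).$$
Since $1<Q^2\le P$, we have $\beta\le P$ and $\Delta\ge1$. Also, $D_h\le\sqrt P/Q=P/|\mathcal X|$.

Give each nonzero bundle the mass
$$w(x)=P/|\mathcal X|+|\{y:y\text{ is comparable to }x\}|.$$
The total mass is at most $3P$. Following the order $\preceq$, assign to these bundles consecutive real intervals $(\cdot,\cdot]$ of lengths $w(x)$, starting at zero.

For $\ell\ge1$, a bundle is *$\ell$-marked* if its interval contains a multiple of $D_\ell$. An *$\ell$-block* is a maximal run of nonzero bundles that are not $\ell$-marked. Each $\ell$-block has mass less than $D_\ell$, and there are at most $3P/D_\ell+1$ of them. There are no $h$-blocks, since $w(x)>D_h$. We declare $\mathcal X\setminus\{0\}$ to be the only $0$-block.

As $\beta$ is an integer, $\ell$-marked bundles are also $(\ell+1)$-marked. Thus, for $\ell<h$, each $\ell$-block $B$ splits into consecutive *pieces* $B_1,\dots,B_{2r+1}$. The even pieces are its $(\ell+1)$-marked singletons. Each odd piece is empty or an $(\ell+1)$-block. Here $r\le\beta$ if $\ell\ge1$, and $r\le3P/\Delta=3\beta\Delta$ if $\ell=0$. We append empty pieces so that all blocks of a level have equally many.

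Given a colouring of the $\ell$-blocks, define the *groups*
$$G_{\ell,a,i}=\{B_i:B\text{ is an }\ell\text{-block of colour }a,\ B_i\ne\emptyset\}.$$
Each $(\ell+1)$-block belongs to exactly one such group. Two blocks *touch* if a bundle of one is comparable to a bundle of the other. In particular, every block touches itself.

**Lemma 2 (Colouring).** *The blocks of each level $\ell=0,\dots,h-1$ can be coloured so that:*

1. *at most $7\Delta$ colours are used, each on at most $\beta^\ell$ blocks;*
2. *distinct $\ell$-blocks of the same colour do not touch;*
3. *if $\ell\ge1$ and $B\ne B'$ are $\ell$-blocks in one group $G_{\ell-1,a,i}$, then $B$ touches no $\ell$-block with the colour of $B'$.*

*Proof.* Level $0$ is trivial. Let $\ell\ge1$. By induction, each group $G_{\ell-1,a,i}$ has at most $\beta^{\ell-1}$ members. By the mass bound, each $\ell$-block touches fewer than $D_\ell$ blocks of its level.

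For distinct $\ell$-blocks, draw an arc $B'\to B''$ if $B''$ touches a member of the group of $B'$. All in-degrees and out-degrees are less than $\beta^{\ell-1}D_\ell=\Delta$. So the underlying graph has a proper colouring with at most $2\Delta+1$ colours. Split the colour classes into classes of size at most $\beta^\ell$. This adds at most $(3P/D_\ell+1)/\beta^\ell\le3\Delta+1$ colours, which proves item 1.

Item 2 holds because each block belongs to its own group. For item 3, suppose that $B$ touches a block $B''$ with the colour of $B'$. There is no arc $B'\to B''$, so $B''=B'$. But $B$ and $B'$ lie in distinct $(\ell-1)$-blocks of the same colour. This contradicts item 2 at level $\ell-1$. ∎

### A.3 The Network

*Proof of Theorem 1.* For $y\ne0$, let $\delta(y)\ge0$ be $v(y)$ minus the value of the predecessor of $y$ in $\preceq$. Extend $\delta$ additively to sets. For each block $B$, choose numbers $\lambda_{B,i}\ge0$ that sum to one, vanish on empty pieces, and satisfy $\delta(B)\lambda_{B,i}=\delta(B_i)$. This is possible also when $\delta(B)=0$.

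For an even piece $\{y\}$, let $\psi_{\{y\}}(x)=\mathbf 1[y\preceq x]$. For a block, define recursively $\psi_B=\sum_i\lambda_{B,i}\psi_{B_i}$, omitting empty pieces. By induction, for every nonempty piece $T$, the function $\psi_T$ takes values in $[0,1]$, equals $0$ before $T$, equals $1$ after $T$, and satisfies
$$\delta(T)\psi_T(x)=\sum_{y\in T,\ y\preceq x}\delta(y).\tag{6}$$

Let $U_{\ell,a,i}$ be the containment test for the union of the members of $G_{\ell,a,i}$. For fixed $\ell$, these unions are pairwise disjoint, and there are $O(\beta\Delta)=O(\sqrt{\beta P})$ of them. We apply Lemma 1 to all levels in parallel and copy the tests forward as needed. If $B$ is an $\ell$-block of colour $a$ and $x\in B_{i_0}$, then
$$U_{\ell,a,i_0}(x)=1,\qquad U_{\ell,a,i}(x)=0\quad\text{for }i>i_0.\tag{7}$$
Indeed, later bundles of $B$ are not below $x$, and neither are bundles of other blocks of colour $a$.

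For $\ell=h-1,\dots,0$, we now construct neurons $u_{\ell,a,i}$ in hidden layer $h+4-\ell$ with two properties:

- **(a)** If $B$ is an $\ell$-block of colour $a$ and $B_i\ne\emptyset$, then $u_{\ell,a,i}=\psi_{B_i}$ on $B$.
- **(b)** If no bundle in an $\ell$-block of colour $a$ is below $x$, then $u_{\ell,a,i}(x)=0$.

For even $i$, take $u_{\ell,a,i}=\bigvee_{i'\ge i}U_{\ell,a,i'}$. Property (a) follows from (7), and (b) is immediate.

For odd $i$, let $G=G_{\ell,a,i}$. If $G$ is empty, as it always is for $\ell=h-1$, take the zero neuron. Otherwise, $G$ consists of $(\ell+1)$-blocks. Writing $a(T)$ for the colour of $T$, put
$$g=\sum_{T\in G}\sum_{i'}\lambda_{T,i'}\,u_{\ell+1,a(T),i'},$$
$$u_{\ell,a,i}=\varphi\Bigl(g+|G|\,U_{\ell,a,i}+(|G|+1)\sum_{i'>i}U_{\ell,a,i'}-|G|\Bigr).$$
This is a single neuron with non-negative weights and a negative bias. Since $0\le g\le|G|$, property (b) holds. To verify (a), let $x\in B_{i_0}$ and use (7).

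- If $i_0<i$, the argument of $\varphi$ is at most $0$, as required.
- If $i_0>i$, it is at least $1$, as required.
- If $i_0=i$, it equals $g(x)$. The terms with $T\ne B_i$ vanish, by item 3 of Lemma 2 and property (b) at level $\ell+1$. The terms with $T=B_i$ sum to $\psi_{B_i}(x)\in[0,1]$, by property (a) at level $\ell+1$.

Finally, let $B$ be the $0$-block and $a$ its colour. The output $\sum_i\delta(B_i)u_{0,a,i}$ equals $v$ on $B$ by (a) and (6). It vanishes at $0$ by (b).

Including all copies, the size is $O(hC^2\sqrt P+h^2\sqrt{\beta P})$. As $\beta\le2Q^{2/(2h-1)}$, this is the stated bound. For $h=m$, (1) gives $Q^{1/(2h-1)}\le\sqrt2$, and $m\le C$ gives the last claim. ∎

## B Proof of Theorem 2

We first show that plateaus force neurons. Then we construct value functions with prescribed comparabilities between their plateaus.

### B.1 Networks on Plateaus

If a sum of monotone functions is constant on a connected set, then so is each summand. This observation also underlies the face structure of order polytopes (Stanley 1986). We use it to carry the chain argument of Mikulincer and Reichman (2022) over to plateaus.

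Fix an mMVNN representing $v$ and a plateau $Z$ of $v$. The *nodes* are the inputs, the hidden neurons and the output. Working backwards through the layers, we define:

- the output is *open* at $Z$;
- a node is *visible* at $Z$ if it sends a strictly positive weight to an open node;
- a visible hidden neuron is *open* at $Z$ if its values on $Z$ lie in $(0,1)$.

**Lemma 3 (States).** *Every visible node is constant on $Z$. Define the* state *of a visible input to be its value. Define the state of a visible hidden neuron to be $0$, $1$ or $2$ when its value is $0$, in $(0,1)$, or $1$, respectively. Then:*

1. *if $Z\lhd Z'$, the state of a node visible at both plateaus is at least as large at $Z'$ as at $Z$;*
2. *if $v$ has different values on $Z$ and $Z'$, some node is visible at both and has different states.*

*Proof.* We argue backwards from the output. The affine input of an open node is constant on $Z$. For the output, this holds because $v$ is constant. For an open hidden neuron, it holds because its value is constant by induction and lies in $(0,1)$.

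This affine input is a bias plus a positive combination of monotone functions. For $x\le y$ in $Z$, no summand decreases from $x$ to $y$, and the sum is unchanged. So each summand is unchanged. By connectivity, each is constant on $Z$, which completes the induction.

Item 1 follows because every node is monotone in $x$.

For item 2, suppose that all nodes visible at both plateaus have equal states. Working backwards, we see that the same nodes are visible, and the same nodes are open, at $Z$ and at $Z'$. Working forwards, we see that each of these nodes has the same value on both plateaus. Indeed, the state determines the value of an input or a non-open neuron, and an open node depends only on visible nodes. In particular, the outputs agree. ∎

### B.2 Realizing Comparabilities

A *box* is the bundle space of a nonempty subset of the items. A *labelling* of a box is a monotone map $f$ from a subset of the box to $\mathbb Z_{\ge0}$. It *realizes* a pair $i<i'$ if $f(y)=i$ and $f(y')=i'$ for some $y\le y'$.

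**Lemma 4 (Bicliques).** *Let $Y'$ be a box with $P'$ pairs $y\le y'$, and let $s\le2\sqrt{P'}$ be a positive integer. Let $I,J$ be nonempty sets of at most $s$ labels each, with $\max I<\min J$. Then $O(C^5)$ labellings of $Y'$ with labels in $I\cup J$ together realize all pairs in $I\times J$.*

*Proof.* By (1) applied to $Y'$, at least $P'/3$ of the pairs are strict. So there are $r<r'$ for which
$$E=\{(y,y'):y\le y',\ |y|=r,\ |y'|=r'\}$$
has at least $P'/(3C^2)$ members. If $d(y)$ counts the points below $y$, then
$$\sum_{y\in Y'}d(y)^2=\prod_j\binom{c_j+2}{2}\frac{2c_j+3}{3}\le P'^{3/2},$$
where $j$ ranges over the items of $Y'$. Here we used $((2c+3)/3)^2\le\binom{c+2}{2}$. By symmetry, the same bound holds for the numbers of points above $y$. Hence at most $2P'^{3/2}$ ordered pairs of members of $E$ share an endpoint.

Give each point with $|y|\in\{r,r'\}$ an independent uniform symbol in $[s]$. Fix $(b,b')\in[s]^2$, and let $\xi$ count the members of $E$ that receive these symbols. Then $\mu:=\mathbb E\xi=|E|/s^2$, and
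$$\mathbb E\xi^2\le\mu^2+\mu+2P'^{3/2}/s^3.$$
By the Cauchy–Schwarz inequality,
$$\Pr[\xi>0]\ge\frac{\mu^2}{\mathbb E\xi^2}\ge\frac1{1+12C^2+36C^4}\ge\frac1{49C^4}.$$
There are at most $4\cdot3^C$ symbol pairs. By a union bound, some list of $O(C^5)$ assignments covers them all. Map the symbols of the points with $|y|=r$ onto $I$, and the other symbols onto $J$, by fixed surjections. The resulting maps are monotone, since distinct points with equal $|y|$ are incomparable and $\max I<\min J$. ∎

Now let $Y$ be a box, with its items renumbered $1,\dots,m'$. Let $P_j$ count the pairs $y\le y'$ in $Y_{\le j}$, and put $\nu_j=|Y_{>j}|$, so that $\nu_{m'}=1$.

**Definition B.1 (Admissible Graph).** A graph on a finite set of non-negative integers, without isolated vertices, is *$Y$-admissible* if it is a union of cliques as follows. Each clique has a *type* $j\in[m']$. There are at most $\nu_j$ cliques of type $j$, and each has at most $2\sqrt{P_j}$ vertices.

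**Lemma 5 (Admissible Graphs).** *The edges of any $Y$-admissible graph can be realized by $R_0=O(C^9)$ labellings of $Y$.*

*Proof.* Fix a type $j$ and a power of two $s$ with $1\le s\le2\sqrt{P_j}$. Sort each clique of type $j$ and cut it into consecutive runs of $2s$ vertices, the last possibly shorter. Each run with more than $s$ vertices gives a biclique between its first $s$ vertices and the rest. As $s$ varies, these bicliques cover all edges of the clique. To see this, number the vertices from zero and consider the highest binary digit in which two positions differ.

Let $j'\in[j]$ be least with $s\le2\sqrt{P_{j'}}$. Since $\binom{c+2}{2}\le(c+1)^2$, we have $\sqrt{P_{j'}}\le(C+1)s$. For the same reason, $\nu_j\sqrt{P_j}$ is non-increasing in $j$. So the number of bicliques for $(j,s)$ is at most
$$2\nu_j\sqrt{P_j}/s\le2\nu_{j'}\sqrt{P_{j'}}/s\le2(C+1)\nu_{j'}.$$

Divide them into $2(C+1)$ batches of at most $\nu_{j'}$ bicliques. Within a batch, give each biclique its own $z\in Y_{>j'}$ and apply Lemma 4 on the fibre $Y_{\le j'}\times\{z\}$. Distinct fibres with equal $|z|$ are mutually incomparable, so their labellings can be merged. A batch therefore needs $O(C^6)$ labellings. There are $O(C^2)$ pairs $(j,s)$, which gives the claim. ∎

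### B.3 Connecting Equal Labels

For labellings $f_1,\dots,f_R$ of $Y$, put $T_i=\{(y,a):f_a(y)=i\}$. We call the list *linked* if any two members of each $T_i$ are joined, within $T_i$, by moves of two kinds:

- replace $y$ by a comparable point and keep $a$;
- change $a$ and keep $y$.

The next proof uses the randomized routing idea of Valiant and Brebner (1981).

**Lemma 6 (Linking).** *The list from Lemma 5 extends to a linked list of $R=O(C^{12})$ labellings.*

*Proof.* Call $y$ a *terminal* of $i$ if $f_a(y)=i$ for some $a\le R_0$. For each label $i$, choose an independent uniform *hub* $z^i\in Y$. For each terminal $y$ of $i$, we say that $i$ *uses* the lines
$$\{z^i_{<j}\}\times\{0,\dots,c_j\}\times\{y_{>j}\},\qquad j=1,\dots,m'.$$
The first line contains $y$, the last contains $z^i$, and consecutive lines intersect.

Fix a line in direction $j$. At most $R_0|Y_{\le j}|$ labels have a terminal with the suffix of this line. Each of them uses the line with probability $1/|Y_{<j}|$, independently. The number $\xi$ of labels using the line thus has mean at most $2CR_0$, and
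$$\mathbb E2^\xi\le e^{2CR_0}\le2^{3CR_0}.$$
There are at most $4^C$ lines. By Markov's inequality and a union bound, we can fix the hubs so that every line is used by at most $\Lambda=3CR_0+2C+1$ labels.

For each direction $j$, each $r\in\{0,\dots,C\}$ and each $t\in[\Lambda]$, add one labelling. It considers the lines in direction $j$ whose fixed coordinates sum to $r$. On each of them, it is constantly equal to the $t$-th label using that line, if there is one. These lines are mutually incomparable, so the labelling is monotone.

Each line is a chain. Hence every member of $T_i$ can move along lines used by $i$ to a member of the form $(z^i,a)$. All such members are joined by changing $a$. The length of the list is at most $R_0+C(C+1)\Lambda=O(C^{12})$. ∎

By adding empty labellings, we take $R\ge2$ to depend only on $C$. Put
$$F=(C+1)\bigl(R(C+1)\bigr)^6=O(C^{79}).$$
We now merge a linked list into one value function. For this, we use the standard complete minor in a grid with two layers (see Wood 2007 for clique minors in grids).

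**Lemma 7 (Prescribed Plateaus).** *If $|\mathcal X|>F$, the items can be split into two boxes, $\mathcal X=Y\times Y^\circ$, with $|Y^\circ|\le F$ and the following property. For every $Y$-admissible graph, some integer-valued $v\in\mathcal V$ has a plateau $Z_i$ of value $i$ for each vertex $i$, such that $Z_i\lhd Z_{i'}$ for each edge $i<i'$.*

*Proof.* *Choosing the items.* Sort the items so that $c_1\ge\dots\ge c_m$. Scan the even items $2,4,\dots$ and form three consecutive batches. Close a batch as soon as the product of its numbers $c_j+1$ reaches $R$. Each product is then at most $R(C+1)$.

Since $c_{2t+1}\le c_{2t}$, running out of even items would imply $|\mathcal X|\le F$. So the third batch closes, say at item $2t$. By the same estimate, the box $Y^\circ$ of the items $1,\dots,2t$ has at most $F$ points. At least one item remains, and the remaining items form $Y$.

*An auxiliary grid.* Let $H$ be the box of the items $2,4,\dots,2t$, and let $\eta$ be its largest element. Call two points of a box adjacent if they differ by one in exactly one coordinate. Every box has a Hamiltonian path, obtained inductively by traversing its slices in alternating directions. Taking the product of paths in the three batches, we find the grid graph $G=[R]\times[R]\times\{0,1\}$ as a subgraph of $H$.

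Define $\tau(a,b,0)=a$ and $\tau(a,b,1)=b$. Each set $\tau^{-1}(a)$ is connected in $G$, being a row and a column joined by the edge $(a,a,0)(a,a,1)$. Moreover, $\tau^{-1}(a)$ and $\tau^{-1}(b)$ are joined by the edge $(a,b,0)(a,b,1)$.

For $\gamma\in G\subseteq H$, let $e(\gamma)\in Y^\circ$ equal $\gamma$ on the even items and $\eta-\gamma$ on the odd items. This respects the capacities because they are sorted. Also, $e(\gamma)\ne0$. Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. If $\gamma,\gamma'$ are equal or adjacent in $G$, then for every $\gamma''\in G$,
$$e(\gamma'')\le e(\gamma)\vee e(\gamma')\iff\gamma\wedge\gamma'\le\gamma''\le\gamma\vee\gamma'\text{ in }H\iff\gamma''\in\{\gamma,\gamma'\}.\tag{8}$$

*The value function.* Given an admissible graph, take the linked list $f_1,\dots,f_R$ from Lemma 6. Define
$$v(x)=\max\Bigl(\{0\}\cup\bigl\{f_{\tau(\gamma)}(y):\gamma\in G,\ y\in\operatorname{dom}f_{\tau(\gamma)},\ (y,e(\gamma))\le x\bigr\}\Bigr).$$
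This function is monotone and integer-valued, and $v(0)=0$.

Let $Z_i$ consist of the bundles $(y,e(\gamma)\vee e(\gamma'))$ for which $\gamma,\gamma'$ are equal or adjacent in $G$ and $f_{\tau(\gamma)}(y)=f_{\tau(\gamma')}(y)=i$. By (8) and the monotonicity of the labellings, $v=i$ on $Z_i$.

It remains to check connectivity and the edges. For $(y,a)\in T_i$, the bundles $(y,e(\gamma))$ with $\tau(\gamma)=a$ lie in one component of $Z_i$. Indeed, $\tau^{-1}(a)$ is connected, and the bundles of two adjacent vertices are both below their maximum, which is in $Z_i$.

Both kinds of moves in $T_i$ preserve this component. For a change of $y$, keep $\gamma$ fixed. For a change from $a$ to $b$, use the edge between $\tau^{-1}(a)$ and $\tau^{-1}(b)$. Every member of $Z_i$ is above one of the bundles just considered. Since the list is linked, $Z_i$ is connected.

Finally, if $f_a$ realizes $i<i'$ at $y\le y'$, then $(y,e(\gamma))\le(y',e(\gamma))$ for any $\gamma\in\tau^{-1}(a)$. Thus, both sets are nonempty and $Z_i\lhd Z_{i'}$. ∎

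*Proof of Theorem 2.* If $|\mathcal X|\le F$, then $\sqrt P\le F$. The claim holds because $v(x)=|x|$ needs at least one hidden neuron.

Otherwise, apply Lemma 7 to a single clique of type $m'$ on the vertices $1,\dots,K$, where $K=\lceil\sqrt{P_{m'}}\rceil$. Since $P\le P_{m'}|Y^\circ|^2$, we have $K\ge\sqrt P/F$. Consider an mMVNN of size $N\ge1$ that represents the resulting $v$.

By Lemma 3, for each $i<K$, some node is visible at both $Z_i$ and $Z_{i+1}$ and strictly increases its state. Since $Z_i\lhd Z_{i'}$ for *all* $i<i'$, the state of each node is non-decreasing along the whole subsequence of plateaus at which it is visible. So a hidden neuron accounts for at most two indices $i$, and input $j$ for at most $c_j$. Therefore
$$K\le2N+C+1\le(C+3)N,$$
and $N\ge\sqrt P/((C+3)F)=\Omega(\sqrt P/C^{80})$. ∎

**Remark B.1 (More General Networks).** Lemma 3 and the inequality $K\le2N+C+1$ also hold for biases of either sign and for skip connections with non-negative weights. The proofs are unchanged.

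## C Proof of Theorem 3

In this section, constants may depend on $k$, but not on $L$.

*Proof of Theorem 3.* The upper bound is Theorem 1 with $h=\min(L-4,m)$.

For the lower bound, put $a=k+1$ and $\alpha=a/\rho>1$. Then $\sqrt P=\rho^m$, $Q=\alpha^m$ and $a=\alpha^\theta$. We may assume that $m$ is large, since $S_L\ge1$ and $\kappa$ can absorb finitely many $m\ge2$. Lemma 7 then provides a box $Y$ with $m'=m-O(\log m)$ items, for which $\nu_j=a^{m'-j}$ and $\sqrt{P_j}=\rho^j$.

*The graph.* Let $K$ be the largest power of two not exceeding $\nu_1$. The vertices are $0,\dots,K$. The $K$ *steps* $\{i-1,i\}$ are the cliques of type $1$.

For $2\le j\le m'$, let $s_j$ be the least power of two with $s_j\ge\alpha^j$. For large $m$, we have $s_j\le2\alpha^j\le K$. The *$j$-segments* are the integer intervals $[ts_j,(t+1)s_j]\subseteq[0,K]$ with $t\in\mathbb Z$. There are $K/s_j\le\nu_j\rho^j$ of them. Arrange them in at most $\nu_j$ *$j$-windows*, each consisting of at most $\lceil\rho^j\rceil$ consecutive segments.

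The segment endpoints in each window form a clique of type $j$. It has at most $\rho^j+2\le2\rho^j$ vertices. So the graph is admissible, and Lemma 7 gives $v$ with plateaus $Z_0,\dots,Z_K$.

*The scales.* Consider an mMVNN representing $v$. The claimed bound decreases with $L$, so we may assume that the network has exactly $L$ hidden layers. Number them from the output backwards, and let their widths be $N_1,\dots,N_L$.

Let $j^*=O(\log m)$ be the least $j\ge2$ with $\alpha^j>C$. For large $m$, we have $j^*<m'$. For $0\le\ell\le L$, put
$$\Theta_\ell=\sum_{t=0}^{\ell-1}\theta^t,\qquad z=\frac{m'-j^*}{\Theta_L},\qquad e_\ell=\lfloor z\Theta_\ell\rfloor,\qquad j_\ell=m'-e_\ell.$$
Then $m'=j_0\ge\dots\ge j_L=j^*$, and
$$\theta e_\ell-e_{\ell+1}\le1-z\qquad(0\le\ell<L).\tag{9}$$

*Quiet segments.* Call a segment *$\ell$-quiet* if each neuron in layers $1,\dots,\ell$ is either invisible at all its plateaus, or visible at all of them with one common state. On such a segment, the set of visible nodes in the next layer is also constant. For $\ell=L$, the next layer consists of the inputs.

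Let $p_\ell$ be the fraction of $j_\ell$-segments that are not $\ell$-quiet. Clearly $p_0=0$. By Lemma 3, each step of an $L$-quiet segment raises the state of some visible input and lowers none. Such a segment has at most $C<s_{j^*}$ steps. Hence $p_L=1$.

Now fix $\ell<L$, a neuron $u$ in layer $\ell+1$, and a $j_\ell$-window. Consider the $\ell$-quiet segments of this window on which $u$ is visible. By Lemma 3, the state of $u$ is non-decreasing within each of them, since steps are edges. It is also non-decreasing from each of them to any later one, since their endpoints form a clique. So the state of $u$ changes at no more than two steps of these segments in total.

Every $j_{\ell+1}$-segment lies in one $j_\ell$-segment. If the larger segment is $\ell$-quiet and the smaller is not $(\ell+1)$-quiet, then the smaller contains one of the steps just counted. Using $K\ge a^{m'-1}/2$ and (9), we obtain
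$$p_{\ell+1}-p_\ell\le\frac{2N_{\ell+1}\nu_{j_\ell}s_{j_{\ell+1}}}{K}\le8aN_{\ell+1}\rho^{-m'}\alpha^{\theta e_\ell-e_{\ell+1}}\le8a\alpha\,N_{\ell+1}\rho^{-m'}\alpha^{-z}.$$
Summing over $\ell$ gives
$$N_1+\dots+N_L\ge\frac{\rho^{m'}\alpha^z}{8a\alpha}.$$
Since $m'=m-O(\log m)$ and $z\ge m/\Theta_L-O(\log m)$, this is at least $m^{-\kappa}\sqrt P\,Q^{1/\Theta_L}$ for a suitable $\kappa$. ∎

## References

- Bakaev, E.; Brunck, F.; Hertrich, C.; Reichman, D.; and Yehudayoff, A. 2025. On the Depth of Monotone ReLU Neural Networks and ICNNs. arXiv:2505.06169.
- Bloom, B. H. 1970. Space/Time Trade-offs in Hash Coding with Allowable Errors. *Communications of the ACM* 13.
- Dančík, V. 1996. Complexity of Boolean Functions over Bases with Unbounded Fan-in Gates. *Information Processing Letters* 57.
- Daniels, H.; and Velikova, M. 2010. Monotone and Partially Monotone Neural Networks. *IEEE Transactions on Neural Networks* 21.
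- Hertrich, C.; and Loho, G. 2024. Neural Networks and (Virtual) Extended Formulations. arXiv:2411.03006.
- Mikulincer, D.; and Reichman, D. 2022. Size and Depth of Monotone Neural Networks: Interpolation and Approximation. arXiv:2207.05275.
- Soumalias, E.; Heiss, J.; Weissteiner, J.; and Seuken, S. 2025. Prices, Bids, Values: One ML-Powered Combinatorial Auction to Rule Them All. *ICML*. arXiv:2411.09355.
- Soumalias, E.; Weissteiner, J.; Heiss, J.; and Seuken, S. 2024. Machine Learning-Powered Combinatorial Clock Auction. *AAAI*. arXiv:2308.10226.
- Stanley, R. P. 1986. Two Poset Polytopes. *Discrete & Computational Geometry* 1.
- Tunstall, B. P. 1967. *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology.
- Valiant, L. G.; and Brebner, G. J. 1981. Universal Schemes for Parallel Communication. *STOC*.
- Weissteiner, J.; Heiss, J.; Siems, J.; and Seuken, S. 2022. Monotone-Value Neural Networks: Exploiting Preference Monotonicity in Combinatorial Assignment. *IJCAI*. arXiv:2109.15117.
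- Wood, D. R. 2007. Clique Minors in Cartesian Products of Graphs. arXiv:0711.1189.
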